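\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{A threshold at order three for small time local attainability\\ of smooth fat targets by polyhedral control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a control system whose velocities are the convex combinations of finitely many smooth vector fields, and a target bounded by a smooth hypersurface. Soravia gave sufficient conditions, in terms of higher order Hamiltonians, for the estimate $T(x)\leq C|x-x_o|^{1/k}$ of the minimum time function at a boundary point $x_o$. We prove that for $k\leq3$ these conditions, with positive weights allowed on the vector fields, are also necessary, and that when they fail no exponent larger than $1/(k+1)$ is possible. Order three is a threshold. The optimal pointwise H\"older exponents that occur are exactly $1$, $1/2$, $1/3$ and all numbers in $[0,1/4]$. For polynomial systems with rational coefficients and a half space as target, the estimate is decidable for $k\leq2$, recursively enumerable but undecidable for $k=3$, and not recursively enumerable for each $k\geq4$. Hence from order four on no effective list of sufficient conditions can be necessary.
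\end{abstract}

\noindent\emph{2010 Mathematics Subject Classification:} Primary 93B05; Secondary 49L20, 35F21, 03D35.

\noindent\emph{Keywords:} Small time local attainability, minimum time function, necessary conditions, H\"older exponent, decidability.

\section{Introduction}

Let $f_1,\dots,f_m$ be smooth vector fields on $\R^n$ and consider the control system
\begin{equation}\label{eqsystem}
\dot x_t=\sum_{i=1}^m a_i(t)f_i(x_t),\qquad a_i(t)\geq0,\quad\sum_{i=1}^m a_i(t)=1,
\end{equation}
with measurable controls. We call such a system \emph{polyhedral}. The class contains all control affine systems with controls in a box, with no assumption on the drift. The target is a smooth \emph{fat} set
$$\mathcal T=\{x:u(x)\leq0\},\qquad u(x_o)=0,\quad\nabla u(x_o)\neq0,$$
and $T(x)$ denotes the minimum time needed to reach $\mathcal T$ from $x$. The target is small time locally attainable (STLA) at $x_o$ if $T$ is continuous at $x_o$. It is attainable at order $k$ if
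\begin{equation}\label{eqest}
T(x)\leq C|x-x_o|^{1/k}\quad\hbox{for $x$ near }x_o.
\end{equation}
Boundary estimates of this kind are the first step in the regularity theory of $T$ and of the related Hamilton--Jacobi equations, see \cite{bcd,bfs}.

Soravia \cite{so} proposed a test for (\ref{eqest}) which applies at every order. One follows finitely many available vector fields, one after the other, and expands $u$ at the end point. The coefficients are explicit higher order Hamiltonians evaluated at $x_o$. If the first one that does not vanish is negative and has order at most $k$, then (\ref{eqest}) holds. This raises three questions. Is the condition necessary? Are the exponents $1/k$ the only ones? Where the test fails, can a better one be found? We answer all three for polyhedral systems and smooth fat targets.

First, for $k\leq3$ the condition is necessary, once the vector fields may be multiplied by positive constants. If it fails, then $T$ grows at least like the power $1/(k+1)$ of the distance along the outer normal at $x_o$ (Theorem \ref{teomain}). The cases $k=1,2$ are elementary, and the substance is in $k=3$.

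Second, the optimal H\"older exponents of $T$ at a point where the target is STLA form exactly the set
\begin{equation}\label{eqspectrum}
[0,1/4]\cup\{1/3,\,1/2,\,1\}
\end{equation}
(Theorem \ref{teospectrum}). The whole interval is realized by one family of polynomial systems in $\R^7$, for which no bounded number of switches suffices to enter the target in small time.

Third, for polynomial systems with rational coefficients and a half space as target, (\ref{eqest}) is decidable if $k\leq2$, recursively enumerable but undecidable if $k=3$, and not recursively enumerable if $k\geq4$ (Theorem \ref{teodecide}). Thus the third order test cannot be reduced to a computable number of switches. At higher orders no effective list of sufficient conditions, Hamiltonian or not, is complete.

All these results concern the pointwise estimate (\ref{eqest}). We do not study its uniformity in $x_o$, nor targets of higher codimension. The restriction to polyhedral systems is needed already at order three (Example \ref{exdisc}).

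The difficulty in the converse is that the second order term may be nonnegative with a large set of zeros. A trajectory can then pay a small second order cost for a third order gain, possibly with more and more switches. We exclude this by an error bound which is independent of the number of switches: if the second order term equals $\eps^2$, it can be made to vanish by changing the durations by $O(\eps)$ in total. No such bound holds for a nonnegative third order term. On the contrary, such a term can force a trajectory to iterate a prescribed linear relation on a geometric sequence of time scales. One construction of this type gives both the continuum of exponents and the results on decidability.

Necessary conditions for fat targets were known at low orders. Bardi and Falcone \cite{bf} showed that Petrov's inward pointing condition is necessary for Lipschitz continuity. Bardi, Feleqi and Soravia \cite{bfs} found second order conditions that are necessary for exponents in $(1/3,1/2]$. Soravia \cite{so1,so2} obtained necessary and sufficient second order conditions for symmetric systems, and for affine systems under a condition on the drift. Higher order sufficient conditions for systems with drift are due to Krastanov and Quincampoix \cite{kq}, Marigonda and Rigo \cite{mr} and Soravia \cite{so}. We know of no earlier necessary and sufficient third order condition in this setting.

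For a point target, Kawski \cite{ka1} discovered that an increasing number of switches may be needed. Sontag \cite{son} and Kawski \cite{ka2} proved NP-hardness results, and Agrachev \cite{ag} asked whether local controllability is always of finite order. See Beauchard and Marbach \cite{bm1,bm2} for recent work on that case. We borrow several ideas. The description of second order terms by independent random variables comes from Abels and Vinberg \cite{av}, see also Podobryaev \cite{po}. The error bound for a single quadratic form goes back to Luo and Pang \cite{lp}. Switching on geometric time scales is Fuller's phenomenon \cite{fu}, and machines were simulated by systems with piecewise constant derivatives by Asarin, Maler and Pnueli \cite{amp}.

Section 2 contains the expansions and relates $T$ to the trajectories that start at $x_o$. Section 3 proves the converse up to order three. Section 4 shows what happens beyond it, and Section 5 gives examples. The Appendix proves the error bound.

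\section{Preliminaries and notations: Hamiltonian expansions and depth}

All arguments are local. We fix $t_0>0$ so small that trajectories starting within distance $t_0$ of $x_o$ stay in a fixed ball up to time $t_0$. The letters $c,C$ denote positive constants that never depend on the control, and $\nu=\nabla u(x_o)/|\nabla u(x_o)|$.

\subsection{Weighted Hamiltonians}

Let $H_f\phi=f\cdot\nabla\phi$ and $H_i=H_{f_i}$. A \emph{word} is a finite sequence $w=(i_1,\lambda_1)\cdots(i_\ell,\lambda_\ell)$ of \emph{letters} $i_p\in\{1,\dots,m\}$ and \emph{weights} $\lambda_p\geq0$. Its duration is $|w|=\sum_p\lambda_p$. We denote by $x^w$ the point reached from $x_o$ by following $f_{i_1}$ for time $\lambda_1$, then $f_{i_2}$ for time $\lambda_2$, and so on. If $w,w'$ have the same sequence of letters, we put $\|w-w'\|=\sum_p|\lambda_p-\lambda_p'|$. Define
$$P_j(w)=\sum_{h_1+\dots+h_\ell=j}\frac{\lambda_1^{h_1}\cdots\lambda_\ell^{h_\ell}}{h_1!\cdots h_\ell!}\,H_{i_1}^{h_1}\cdots H_{i_\ell}^{h_\ell}u(x_o).$$
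In the notation of \cite{so}, $j!\,P_j(w)=(H_{\lambda_1f_{i_1}}\boxplus\dots\boxplus H_{\lambda_\ell f_{i_\ell}})^ju(x_o)$.

\begin{defin}
Condition (H$_k$) holds at $x_o$ if there are a word $w$ and an integer $1\leq j\leq k$ such that
$$P_1(w)=\dots=P_{j-1}(w)=0,\qquad P_j(w)<0.$$
\end{defin}

This is the decrease rate condition of \cite{so} for the fields $\lambda_pf_{i_p}$. By homogeneity we may take $\lambda_p\leq1$. These fields become available if we add the zero field to the system, which does not change $T$.

\begin{lem}\label{lemtaylor}
For each $k$ there is $C$, independent of the number of letters, such that for $|w|\leq t_0$
\begin{equation}\label{eqtaylor}
\Big|u(x^w)-\sum_{j=1}^kP_j(w)\Big|\leq C|w|^{k+1}.
\end{equation}
For any two words with the same sequence of letters and $j\leq k$,
\begin{equation}\label{eqlip}
|P_j(w)-P_j(w')|\leq C\max(|w|,|w'|)^{j-1}\|w-w'\|.
\end{equation}
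\end{lem}
\begin{proof}
Let $i(s)$ be the letter in use at time $s$. Iterate the identity $\phi(x_s)=\phi(x_o)+\int_0^sH_{i(s')}\phi(x_{s'})\,ds'$, starting from $\phi=u$. The term of order $j$ is
$$\int_{0<s_1<\dots<s_j<|w|}H_{i(s_1)}\cdots H_{i(s_j)}u(x_o)\,ds=P_j(w),$$
and the remainder is the integral of a bounded function over a simplex of dimension $k+1$. This gives (\ref{eqtaylor}). As a polynomial in the weights, $P_j$ has coefficients bounded in modulus by $C$ times those of $(\sum_p\lambda_p)^j$. Its partial derivatives are therefore $O(|w|^{j-1})$, which gives (\ref{eqlip}).
\end{proof}

\subsection{The depth function}

For $0<t\leq t_0$ we define the \emph{depth}
$$D(t)=\sup\{-u(x_s):0\leq s\leq t,\ x_\cdot\hbox{ solves (\ref{eqsystem}), }x_0=x_o\}.$$
Clearly $0\leq D(t)\leq Ct$. By the classical relaxation theorem every trajectory is a uniform limit of trajectories of words, so $D(t)=\sup\{-u(x^w):|w|\leq t\}$.

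\begin{lem}\label{lemdepth}
Let $\kappa\geq1$.
\begin{itemize}
\item[(i)] The target is STLA at $x_o$ if and only if $D(t)>0$ for all small $t>0$.
\item[(ii)] $T(x)\leq C|x-x_o|^{1/\kappa}$ near $x_o$ for some $C$ if and only if $D(t)\geq ct^\kappa$ for some $c$ and all small $t$.
\item[(iii)] If $D(t)\leq Ct^\kappa$ for small $t$, then $T(x_o+\rho\nu)\geq c\rho^{1/\kappa}$ for small $\rho>0$.
\end{itemize}
\end{lem}
\begin{proof}
Let $x_s$ and $x^o_s$ start at $x$ and $x_o$ with the same control. Gronwall's inequality gives $|x_s-x_s^o-(x-x_o)|\leq Cs|x-x_o|$, hence
$$u(x_s)-u(x_s^o)=\nabla u(x_o)\cdot(x-x_o)+O\big((s+|x-x_o|)|x-x_o|\big).$$
In particular $u(x_s)\leq u(x_s^o)+C|x-x_o|$. If $x=x_o+\rho\nu$ and $s,\rho$ are small, we also get $u(x_s^o)\leq u(x_s)-c\rho$. Thus for small $t$ and $\rho$
$$|x-x_o|<cD(t)\ \Longrightarrow\ T(x)\leq t,\qquad T(x_o+\rho\nu)<t\ \Longrightarrow\ D(t)\geq c\rho.$$
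The three statements follow from these two implications.
\end{proof}

\section{Necessary and sufficient conditions up to order three}

\begin{thm}\label{teomain}
Consider a polyhedral system (\ref{eqsystem}) and a smooth fat target, and let $k\in\{1,2,3\}$. The following are equivalent:
\begin{itemize}
\item[(i)] condition (H$_k$) holds at $x_o$;
\item[(ii)] $T(x)\leq C|x-x_o|^{1/k}$ near $x_o$;
\item[(iii)] $\displaystyle\liminf_{\rho\to0+}\rho^{-1/(k+1)}\,T(x_o+\rho\nu)=0$.
\end{itemize}
\end{thm}
\begin{proof}
That (i) implies (ii) is Soravia's theorem \cite[Theorem 3.1]{so}. Indeed, multiplying the weights by $t$ in (\ref{eqtaylor}) gives $D(t)\geq ct^k$, and Lemma \ref{lemdepth}(ii) applies. Clearly (ii) implies (iii).

Assume now that (H$_k$) fails. We prove that for all words of small duration
\begin{equation}\label{eqgoal}
\sum_{j=1}^kP_j(w)\geq-C|w|^{k+1}.
\end{equation}
Then $D(t)\leq Ct^{k+1}$ by (\ref{eqtaylor}), and (iii) fails by Lemma \ref{lemdepth}(iii).

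Since (H$_1$) fails, $H_iu(x_o)\geq0$ for all $i$. This gives (\ref{eqgoal}) for $k=1$. Let $k\geq2$, and call a letter $i$ \emph{tangent} if $H_iu(x_o)=0$. Let $w^0$ be obtained from $w$ by setting to zero the weights of all the other letters. There are finitely many letters, so $P_1(w)\geq c\|w-w^0\|$, while $P_1(w^0)=0$. By (\ref{eqlip}),
$$\sum_{j=1}^kP_j(w)-\sum_{j=1}^kP_j(w^0)\geq(c-C|w|)\,\|w-w^0\|\geq0$$
if $|w|$ is small. It is therefore enough to prove (\ref{eqgoal}) for words in the tangent letters. On all such words $P_1=0$, and $P_2\geq0$ because (H$_2$) fails. This settles $k=2$.

Let $k=3$, let $w$ be a word in the tangent letters, and put $\eps=P_2(w)^{1/2}\leq C|w|$. We apply Proposition \ref{properror} of the Appendix to the alphabet of tangent letters. It gives a word $w'$ with the same sequence of letters such that
$$P_2(w')=0,\qquad\|w-w'\|\leq C\eps,$$
where $C$ does not depend on $w$. In particular $|w'|\leq C|w|$. Since $P_1(w')=P_2(w')=0$ and (H$_3$) fails, we have $P_3(w')\geq0$. Then (\ref{eqlip}) gives $P_3(w)\geq-C|w|^2\eps$, and
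$$P_2(w)+P_3(w)\geq\eps^2-C|w|^2\eps\geq-\tfrac14C^2|w|^4.\qedhere$$
\end{proof}

If the target is STLA at $x_o$, we define its \emph{exponent} at $x_o$ as
$$\alpha=\sup\{s\geq0:\ T(x)=O(|x-x_o|^s)\hbox{ as }x\to x_o\}.$$

\begin{cor}\label{corgap}
In the setting of Theorem \ref{teomain}, let the target be STLA at $x_o$. If (H$_3$) holds, then $\alpha=1/k$, where $k$ is the least integer for which (H$_k$) holds. Otherwise $\alpha\leq1/4$.
\end{cor}
\begin{proof}
The bound $D(t)\leq Ct$ and Lemma \ref{lemdepth}(iii) give $\alpha\leq1$. The rest follows from Theorem \ref{teomain}.
\end{proof}

\begin{rem}
The proof only uses $u\in C^{k+1}$ and $f_i\in C^k$. The minimum time to the hypersurface $\{u=0\}$ is the larger of the minimum times to its two sides. So for $k\leq3$ the hypersurface is attainable at order $k$ if and only if both $u$ and $-u$ satisfy (H$_k$).
\end{rem}

\section{Small time local attainability beyond order three}

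\subsection{A system that iterates a linear relation}

Fix $d\geq1$ and a finite nonempty family $\mathcal R$ of linear subspaces of $\R^d\times\R^d$, and let $R$ be their union. The state consists of three \emph{clocks} $y_0,y_1,y_2\in\R$, three \emph{registers} $r_0,r_1,r_2\in\R^d$ and a \emph{cost} $z\in\R$. Indices of clocks and registers are taken modulo 3. The vector fields on $\R^{3d+4}$ are
\begin{equation}\label{eqfields}
f_{i,b,L}=\partial_{y_i}+b\cdot\partial_{r_i}+\Big[(y_{i-1}-4y_{i-2})^2+\dist\big((r_{i-1},r_{i-2}),L\big)^2\Big]\partial_z,
\end{equation}
where $i\in\{0,1,2\}$, $b\in\{-1,1\}^d$ and $L\in\mathcal R$. The bracket is a quadratic form. Thus one clock and its register move, while the other two pairs are compared. We put
$$\tau=y_0+y_1+y_2,\qquad E=z+\tau\big[(y_2-4y_1)^2+(y_1-4y_0)^2\big].$$
All trajectories in this section start at $x_o=0$. Along them $\tau$ equals the time, $E\geq0$, each $y_i$ is nondecreasing, and each coordinate of $\dot r_i$ is at most $\dot y_i$ in modulus.

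The next two propositions show that $E$ can be small essentially when $r_1$ is the first term of an approximate chain for the relation $R$. The index of the chain runs backward in time.

\begin{prop}\label{proprealize}
Let $t,\eps>0$ and let $(v_j)_{j\geq0}$ be a sequence in $\R^d$ with $|v_j|\leq4^{-j}t/8$. There is a trajectory that at time $t$ satisfies $r_1=v_0$ and
$$E\leq\eps+\sum_{j\geq0}4^{-j}t\,\dist\big((v_j,v_{j+1}),R\big)^2.$$
\end{prop}
\begin{proof}
Fix $N\geq1$. Put $Y_j=4^{1-j}t/21$ for $-1\leq j\leq N$ and $v_{-1}=0$. For $j>N$ put $Y_j=0$ and replace $v_j$ by $0$. We perform stages $j=N,N-1,\dots,-1$ in this order.

In stage $j$ we use the fields with $i=1-j$ to move $(y_i,r_i)$ at constant velocity from $(Y_{j+3},v_{j+3})$ to $(Y_j,v_j)$. This is possible because
$$Y_j-Y_{j+3}\geq\tfrac3{16}4^{-j}t\geq|v_j-v_{j+3}|.$$
During this stage $(y_{i-1},r_{i-1})=(Y_{j+1},v_{j+1})$ and $(y_{i-2},r_{i-2})=(Y_{j+2},v_{j+2})$. We choose the subspace $L$ nearest to $(v_{j+1},v_{j+2})$.

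Stage $N$ costs nothing, and stage $N-1$ costs $O((4^{-N}t)^3)$. A stage $j\leq N-2$ costs at most $4^{-j-1}t\,\dist((v_{j+1},v_{j+2}),R)^2$. At the end $(y_0,y_1,y_2)=(t,4t,16t)/21$, so the time is $t$, $E=z$ and $r_1=v_0$. It remains to take $N$ large.
\end{proof}

\begin{prop}\label{propextract}
There is an integer $C_0\geq1$, depending only on $d$, with the following property. Let $0<\delta\leq t$ and suppose that a trajectory satisfies $E\leq\delta^3$ at time $t$. Then there are $N\geq0$ and $v_0,\dots,v_N\in\R^d$ such that $v_0=r_1(t)$ and
\begin{equation}\label{eqchain}
\begin{gathered}
C_0^{-1}\delta\leq4^{-N}t\leq C_0\delta,\qquad|v_j|\leq C_04^{-j}t\quad(0\leq j\leq N),\\
\dist\big((v_j,v_{j+1}),R\big)\leq C_02^{j-N}\delta\quad(0\leq j<N).
\end{gathered}
\end{equation}
If the control is piecewise constant with $M$ switches, then $N\leq3M+1$.
\end{prop}
\begin{proof}
Dividing time, $y$ and $r$ by $\delta$, and $z$ by $\delta^3$, maps trajectories to trajectories. So we may assume $\delta=1$. If $t<200$ we take $N=0$. Let $t\geq200$, and define $G_i\geq0$ along the trajectory by
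$$G_i^2=(y_{i-1}-4y_{i-2})^2+\dist\big((r_{i-1},r_{i-2}),R\big)^2.$$
Then
\begin{equation}\label{eqcost}
\sum_i\int_0^tG_i^2\,dy_i\leq z(t)\leq1.
\end{equation}
We call a time $s$ an \emph{$i$-marker of size} $Y>0$ if
$$y_{i-1}(s)=Y,\qquad y_i(s)\leq Y,\qquad|Y-4y_{i-2}(s)|\leq4Y^{-1/2}.$$

\emph{Claim.} If $s$ is an $i$-marker of size $Y\geq100$, there is an $(i-1)$-marker $s'<s$, of size $Y'$, such that
\begin{equation}\label{eqclaim}
G_{i-1}(s')\leq4Y^{-1/2},\qquad y_{i-2}(s)-y_{i-2}(s')\leq64Y^{-2},\qquad|Y-4Y'|\leq1.
\end{equation}

To prove it, apply (\ref{eqcost}) on the two time intervals where $y_{i-1}$ lies in $[Y/16,Y/8]$ and in $[Y/2,Y]$. We find $s'<s''\leq s$, one in each interval, at which $G_{i-1}\leq4Y^{-1/2}$. Since $G_{i-1}\geq|y_{i-2}-4y_i|$,
$$4y_i(s'')\leq y_{i-2}(s)+4Y^{-1/2}\leq Y/4+1,$$
and so $y_i(s'')\leq Y/8$. Next we use $G_{i-2}\geq4y_{i-1}-y_i$ and the monotonicity of the clocks. On $[s',s'']$ we get $G_{i-2}\geq Y/4-Y/8$, and on $[s'',s]$ we get $G_{i-2}\geq2Y-Y$. Thus $G_{i-2}\geq Y/8$ on $[s',s]$, and (\ref{eqcost}) gives the second inequality in (\ref{eqclaim}).

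Put $Y'=y_{i-2}(s')$. Then $|Y-4Y'|\leq4Y^{-1/2}+256Y^{-2}\leq1$. Moreover $y_{i-1}(s')\leq Y/8\leq Y'$ and $|Y'-4y_i(s')|\leq G_{i-1}(s')\leq4Y'^{-1/2}$. So $s'$ is an $(i-1)$-marker, and the claim is proved.

At time $t$ the bound $E\leq1$ gives $|y_2-4y_1|\leq t^{-1/2}$ and $|y_1-4y_0|\leq t^{-1/2}$, hence $|t-21y_2/16|\leq1$. Therefore $s_{-1}=t$ is a $0$-marker, of size $Y_{-1}\in[t/2,t]$. Applying the claim repeatedly we obtain $s_{-1}>s_0>\dots>s_N$, where $s_j$ is a $(2-j)$-marker of size $Y_j=y_{1-j}(s_j)$. We stop at the first $N$ with $Y_N<100$.

By (\ref{eqclaim}) and induction, $Y_j>24$ and $|Y_j-4^{-j-1}Y_{-1}|\leq1/3$. It follows that $4^{-N}t$ is comparable to $1$, and that $Y_j$ is comparable to both $4^{-j}t$ and $4^{N-j}$, with absolute constants.

Define $v_j=r_{1-j}(s_{j-1})$, so that $v_0=r_1(t)$. By (\ref{eqclaim}),
$$|v_j-r_{1-j}(s_j)|\leq64\sqrt d\,Y_{j-1}^{-2},\qquad|v_j|\leq\sqrt d\,(Y_j+1).$$
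For $j<N$ we have $v_{j+1}=r_{-j}(s_j)$, and
$$\dist\big((r_{1-j}(s_j),r_{-j}(s_j)),R\big)\leq G_{2-j}(s_j)\leq4Y_{j-1}^{-1/2}.$$
These estimates give (\ref{eqchain}).

Finally, $y_2-2y_1$ is positive at our $0$-markers and negative at our $2$-markers. Whenever $0\leq3h\leq N-2$, it is therefore not affine on $(s_{3h+2},s_{3h-1})$, and the control switches in that interval. Hence $M\geq\lfloor(N+1)/3\rfloor$.
\end{proof}

\begin{rem}\label{remhalf}
Below $u$ is always $z$ plus a polynomial in $(y,r)$. Taking $u$ as the last coordinate is a polynomial change of variables which turns the target into a half space. The new last component of a field $f$ is $H_fu$.

The systems can also be made control affine. Replace (\ref{eqsystem}) by $\dot x=\sum_i\frac12(1+a_i)f_i(x)$ with $a\in[-1,1]^m$. By a change of time, the new minimum time lies between $T/m$ and $T$.
\end{rem}

\subsection{The set of H\"older exponents}

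\begin{thm}\label{teospectrum}
The exponents of smooth fat targets that are STLA for polyhedral systems form exactly the set (\ref{eqspectrum}).

More precisely, let $1/2\leq\sigma\leq4$ and $\beta=\log_2(2\sigma)\in[0,3]$. Take $d=1$ and the single subspace $\{(v,v'):v=\sigma v'\}$, so that (\ref{eqfields}) consists of six polynomial fields on $\R^7$, and let
$$u=E-\tau^2r_1^2.$$
Then the target is STLA at the origin, with exponent $\alpha=\beta/(3\beta+3)$. If $\beta>0$, the estimate $T(x)\leq C|x|^\alpha$ holds.

For small $t$, every piecewise constant control that steers the origin into the interior of the target at time $t$ has at least $c\log(1/t)$ switches. In particular (H$_k$) fails for every $k$.
\end{thm}
\begin{proof}
The first assertion follows from the others and Corollary \ref{corgap}. Note that $(2\sigma)^{2N}=4^{\beta N}$.

\emph{Upper bound for the depth.} Suppose that $u<0$ at a time $t\leq1$, and define $\delta$ by $\delta^3=t^2r_1(t)^2$. Then $0<\delta\leq t$, $E\leq\delta^3$ and $-u\leq\delta^3$. Proposition \ref{propextract} gives a chain with $|v_N|\leq C\delta$ and $|v_j-\sigma v_{j+1}|\leq C2^{j-N}\delta$. Therefore
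$$|v_0|\leq C\delta\sigma^NK_N,\qquad K_N=\sum_{j=0}^N(2\sigma)^{j-N}.$$
Insert this in $\delta^3=t^2v_0^2$ and use $\delta\geq c4^{-N}t$. We obtain
\begin{equation}\label{eqN}
1\leq Ct\,4^{\beta N}K_N^2,\qquad-u\leq C(4^{-N}t)^3.
\end{equation}
If $\beta>0$, then $K_N$ is bounded, so $4^{-N}\leq Ct^{1/\beta}$ and $D(t)\leq Ct^{3+3/\beta}$. If $\beta=0$, then $K_N=N+1\geq ct^{-1/2}$, and $D(t)\leq Ce^{-c/\sqrt t}$. In both cases $N\geq c\log(1/t)$ for small $t$, which gives the bound on the number of switches. A word satisfying (H$_k$) would, after scaling, enter the interior in arbitrarily small time with a fixed number of switches. So there is no such word.

\emph{Lower bound when $\beta>0$.} Given $t\leq1$, let $N$ be the least integer with $t4^{\beta N}\geq2$. Put $v_j=\sigma^{N-j}4^{-N}t/8$ for $j\leq N$ and $v_j=0$ for $j>N$. Since $\sigma\leq4$, Proposition \ref{proprealize} applies. Only the term $j=N$ contributes to the sum, so
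$$u\leq\eps+4^{-N}tv_N^2-t^2\sigma^{2N}v_N^2=\eps+4^{-N}tv_N^2\,(1-t4^{\beta N}).$$
Thus $D(t)\geq(4^{-N}t)^3/64\geq ct^{3+3/\beta}$.

\emph{Lower bound when $\beta=0$.} Take an integer $N>1/t$, and put $v_0=8^{-N-1}t$ and $v_j=2^j\max(1-j/N,0)\,v_0$. Then $|v_j|\leq4^{-j}t/8$. Also $v_j-v_{j+1}/2$ equals $2^jv_0/N$ for $j<N$ and vanishes afterwards. Proposition \ref{proprealize} gives $u\leq\eps+tv_0^2(1/N-t)$, so $D(t)>0$.

Lemma \ref{lemdepth} now gives the statements about $T$.
\end{proof}

\subsection{The orders that can be tested}

Let $\mathcal A_k$ be the set of finite lists of polynomial vector fields with rational coefficients, in any dimension $n$, for which the half space $\{x_n\leq0\}$ satisfies (\ref{eqest}) at the origin. A set is \emph{recursively enumerable} if some algorithm halts exactly on its elements.

Suppose that we have an effective list of sufficient conditions for (\ref{eqest}), each of which can be confirmed by a finite computation. The systems that satisfy at least one of them form a recursively enumerable subset of $\mathcal A_k$. Such a list can therefore be complete only if $\mathcal A_k$ is recursively enumerable.

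\begin{thm}\label{teodecide}
\begin{itemize}
\item[(i)] $\mathcal A_1$ and $\mathcal A_2$ are decidable.
\item[(ii)] $\mathcal A_3$ is recursively enumerable. It is undecidable, even for fields of degree at most two on $\R^{19}$. No computable function of the system bounds the number of letters needed in (H$_3$).
\item[(iii)] For each $k\geq4$, neither $\mathcal A_k$ nor its complement is recursively enumerable, even on $\R^{19}$.
\end{itemize}
\end{thm}

We use two classical facts. The first order theory of the real field is decidable \cite{ta}. The set of two counter machines that halt when started with empty counters is recursively enumerable and undecidable \cite{mi}.

Such a machine has counters $\gamma_1,\gamma_2$ and finitely many states, including an initial state $q_0$ and a halting state $q_h$. Each state $q\neq q_h$ carries one instruction, either ``increase $\gamma_l$ and go to $q'$'' or ``if $\gamma_l=0$ go to $q'$, else decrease $\gamma_l$ and go to $q''$''. We may assume that the machine empties its counters before entering $q_h$.

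Subspaces cannot express the test $\gamma_l\neq0$, so we first remove it. Add a third counter and let all counters range over the integers. A \emph{transition} $e=(q,Z,q',\zeta)$ applies to a configuration $(q,\gamma)$ if $\gamma_l=0$ for all $l\in Z$, and leads to $(q',\gamma+\zeta)$. Here $Z\subset\{1,2,3\}$ and $\zeta\in\{-1,0,1\}^3$. Increments and zero branches are transitions. We replace each else branch, using two new states $q_1,q_2$, by the five transitions
$$q\xrightarrow{\gamma_l-1}q_1,\quad q_1\xrightarrow{\gamma_l-1,\ \gamma_3+1}q_1,\quad q_1\xrightarrow{\gamma_l=0?}q_2,\quad q_2\xrightarrow{\gamma_l+1,\ \gamma_3-1}q_2,\quad q_2\xrightarrow{\gamma_3=0?}q''.$$
A run that enters this block with $\gamma_3=0$ can leave it exactly when $\gamma_l\geq1$. It then leaves with $\gamma_l$ decreased by one and $\gamma_3=0$, and no counter has become negative. If it stays in the block forever, some counter tends to $-\infty$. Hence the runs starting at $(q_0,0)$ have two properties.
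\begin{itemize}
\item[(M1)] Some run reaches $(q_h,0)$ if and only if the machine halts.
\item[(M2)] Some infinite run has counters bounded below if and only if the machine does not halt.
\end{itemize}
In both cases the counters of such a run are nonnegative.

Label the states by $1/K,2/K,\dots,1$. Take $d=5$ and write $v=(v^0,\bar v,v^1,v^2,v^3)$. The \emph{code} of a configuration is
$$\omega(q,\gamma)=\big(1,\,q,\,(2/3)^{\gamma_1},(2/3)^{\gamma_2},(2/3)^{\gamma_3}\big).$$
We put $\omega_0=\omega(q_0,0)$ and $\omega_h=\omega(q_h,0)$. Codes with nonnegative counters have norm at most $\sqrt5$. For a transition $e=(q,Z,q',\zeta)$ let
\begin{gather*}
V_e=V_{q,Z}=\{v:\bar v=qv^0,\ v^l=v^0\hbox{ for }l\in Z\},\\
M_ev=\big(v^0,\,q'v^0,\,(2/3)^{\zeta_1}v^1,(2/3)^{\zeta_2}v^2,(2/3)^{\zeta_3}v^3\big).
\end{gather*}
Then $e$ applies to a configuration exactly when its code $\omega$ lies in $V_e$, and $M_e\omega$ is the code of the result. Also $\|M_e\|\leq3/2$ and $V_{q_h,\{1,2,3\}}=\R\omega_h$. Since $|(2/3)^\gamma-1|\geq1/3$ for integers $\gamma\neq0$, every code satisfies
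\begin{equation}\label{eqsep}
\omega\notin V_{q,Z}\quad\Longrightarrow\quad\dist(\omega,V_{q,Z})\geq1/(6K).
\end{equation}
We denote by $\eta$ the first coordinate of the register $r_1$. At time $t$ we have $|\eta|\leq t$.

\begin{proof}[Proof of Theorem \ref{teodecide}]
\emph{Positive statements.} For a fixed sequence of letters, the existence of weights satisfying (H$_k$) is a first order sentence over the reals, and so it is decidable. By Theorem \ref{teomain}, $\mathcal A_3$ is recursively enumerable, and a computable bound on the number of letters would make it decidable.

Condition (H$_1$) is the sign check $H_iu(x_o)<0$ for some $i$. If it fails, (H$_2$) means that $P_2<0$ on some word in the tangent letters. By the identity (\ref{eqmean}) of the Appendix, this word can be chosen with distinct letters. This proves (i).

\emph{Order three.} Given a machine, let $\mathcal R$ consist of the graphs $\{(v,M_ev):v\in V_e\}$ and of $\R\omega_h\times\{0\}$. Let
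$$u=E+\tau|r_1-\eta\omega_0|^2-\theta^3\eta^3,\qquad\theta=1/(40C_0^2K),$$
with $C_0$ from Proposition \ref{propextract}. By Remark \ref{remhalf} we obtain, effectively, a half space and rational fields of degree at most two on $\R^{19}$.

Suppose that the machine halts, and let $\omega_0,\dots,\omega_J=\omega_h$ be the codes of the run in (M1). Put $v_j=4^{-J}t\,\omega_j/20$ for $j\leq J$ and $v_j=0$ for $j>J$. All pairs $(v_j,v_{j+1})$ lie in $R$. Proposition \ref{proprealize} gives $D(t)\geq(\theta4^{-J}t/20)^3$, so the system is in $\mathcal A_3$.

Conversely, suppose that $u<0$ at some time $t$. We show that the machine halts. We have $\eta>0$, and $\delta=\theta\eta$ satisfies $\delta\leq t$ and $E\leq\delta^3$. Take the chain of Proposition \ref{propextract}. We construct codes $\omega_0,\omega_1,\dots$ of a run such that
\begin{equation}\label{eqshadow}
|v_j-\eta\omega_j|\leq5C_02^{j-N}\delta,
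\end{equation}
and we stop if we reach $\omega_h$. For $j=0$ the inequality holds because $|v_0-\eta\omega_0|^2\leq\delta^3/t\leq C_04^{-N}\delta^2$.

Assume (\ref{eqshadow}) for some $j<N$. Choose $(\hat v,\hat v')\in R$ within distance $C_02^{j-N}\delta$ of $(v_j,v_{j+1})$. Then
$$|\hat v-\eta\omega_j|\leq6C_02^{j-N}\delta\leq6C_0\theta\eta<\eta/(6K).$$
If $(\hat v,\hat v')\in\R\omega_h\times\{0\}$, then (\ref{eqsep}) gives $\omega_j=\omega_h$. Otherwise $\hat v\in V_e$ and $\hat v'=M_e\hat v$ for some $e$, and (\ref{eqsep}) gives $\omega_j\in V_e$. In that case we put $\omega_{j+1}=M_e\omega_j$ and obtain
$$|v_{j+1}-\eta\omega_{j+1}|\leq\big(1+\tfrac32\cdot6\big)C_02^{j-N}\delta=5C_02^{j+1-N}\delta.$$
The construction cannot reach $j=N$, because then
$$\eta\leq|\eta\omega_N|\leq|v_N|+5C_0\delta\leq6C_0^2\theta\eta<\eta.$$
So the run reaches $\omega_h$, and the machine halts by (M1).

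Thus the system is in $\mathcal A_3$ if the machine halts, and the target is not even STLA otherwise. For every $k\geq3$ it follows that $\mathcal A_k$ is undecidable and that its complement is not recursively enumerable. This completes the proof of (ii).

\emph{Order $k\geq4$.} Now let $\mathcal R$ consist of the graphs $\{(v,M_ev/4):v\in V_e\}$, and let
$$u=E+\tau|r_1-\eta\omega_0|^2-\eta^k.$$
We show that this system is in $\mathcal A_k$ exactly when the machine does not halt. Since the set of such machines is not recursively enumerable, this proves (iii).

If the machine does not halt, let $(\omega_j)_{j\geq0}$ be the codes of the run in (M2). Proposition \ref{proprealize} with $v_j=4^{-j}t\,\omega_j/20$ gives $D(t)\geq(t/20)^k$.

Conversely, if the system is in $\mathcal A_k$, there are trajectories with durations $t\to0$ that end with $u\leq-ct^k$. At their end points
$$|\eta|\geq ct,\qquad E\leq t^k,\qquad|r_1-\eta\omega_0|^2\leq t^{k-1}.$$
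Apply Proposition \ref{propextract} with $\delta=t^{k/3}$. Since $k\geq4$, we have $\delta/t\to0$ and hence $N\to\infty$. Moreover $v_0/\eta\to\omega_0$, and for each fixed $j$
$$|v_j/\eta|\leq C4^{-j},\qquad\dist\big((v_j/\eta,v_{j+1}/\eta),R\big)\to0.$$
Along a diagonal subsequence, $4^jv_j/\eta$ converges to some $\omega_j$ for every $j$. The sequence $(\omega_j)$ is bounded. For each $j$ there is a transition $e$ with $\omega_j\in V_e$ and $\omega_{j+1}=M_e\omega_j$. By induction the $\omega_j$ are the codes of an infinite run, and boundedness means that its counters are bounded below. By (M2) the machine does not halt.
\end{proof}

\section{Examples}

\begin{exa}\label{exdisc} (A round control set.)
In $\R^2$ let $u=x_2$, $x_o=0$ and
$$\dot x_1=1,\qquad\dot x_2=1-a_1-a_2x_1,\qquad a_1^2+a_2^2\leq1.$$
The least value of $\dot x_2$ at time $s$ is $1-\sqrt{1+s^2}$. So $D(t)\sim t^3/6$, and (\ref{eqest}) holds with $k=3$, since Lemma \ref{lemdepth} does not use the shape of the control set. However, every available field points strictly outward at $x_o$, except the one with $a=(1,0)$, along which $u$ is constant. Hence no finite sequence of available fields satisfies a Hamiltonian condition of any order. Theorem \ref{teomain} does not extend to general compact control sets.
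\end{exa}

\begin{exa} (Two kinds of failure at order four.)
In $\R^3$ take the fields $\pm\partial_{x_1},\pm\partial_{x_2}$ and a variant of Peano's classical function,
$$u=x_3+(x_2-x_1^2)^2-x_1^4/2.$$
Moving to a point of the parabola $x_2=x_1^2$ shows that $D(t)\geq ct^4$. On each line through the origin in the plane $x_3=0$, the function $u$ has a local minimum at the origin. So (H$_k$) fails for all $k$.

This failure can be repaired by letting the weights depend on $t$. The case $\sigma=4$ of Theorem \ref{teospectrum} is also attainable at order four, but there the number of switches must tend to infinity, and no choice of weights helps.
\end{exa}

\begin{exa} (An irrational exponent from rational data.)
For $\sigma=3/2$ the system of Theorem \ref{teospectrum} has rational coefficients, and
$$\alpha=\frac{\log3}{\log216}=0.204\ldots$$
Add the field $-|x|^4\partial_z$. This changes $D(t)$ by $O(t^5)$, and $5>1/\alpha$, so the exponent at the origin is unchanged. At every other boundary point the new field points strictly inward. The minimum time function is then continuous at all boundary points. Its exponent equals $1$ at all of them except the origin, where it is irrational.
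\end{exa}

\section{Appendix: an error bound for second order Hamiltonians}

We start with a single quadratic form. The next lemma is a special case of results of Luo and Pang \cite{lp}, and we include a short proof.

\begin{lem}\label{lemcopos}
Let $g$ be a quadratic form that is nonnegative on the orthant $\R^m_+$. There is $C$ such that for every $\mu\in\R^m_+$ we can find $\mu'\in\R^m_+$ with $g(\mu')=0$ and $|\mu-\mu'|\leq Cg(\mu)^{1/2}$.
\end{lem}
\begin{proof}
We use induction on $m$. If $g$ has no nonzero root in $\R^m_+$, then $g(\mu)\geq c|\mu|^2$ and we take $\mu'=0$. Otherwise fix such a root $e$. The linear form $h(y)=\nabla g(e)\cdot y$ is nonnegative on $\R^m_+$.

By homogeneity we may assume $g(\mu)=1$. Write $\mu=y+se$, with $s\geq0$ and $y$ in a proper face of the orthant. Then $1=g(y)+sh(y)$, and both terms are nonnegative.

If $s\leq1$, apply the induction hypothesis to $g$ on that face, at the point $y$, and let $\mu'$ be the resulting root. If $s>1$, then $h(y)\leq1$, and we apply it to $g+h^2$ instead. This gives $y'\geq0$ with $g(y')=h(y')=0$ and $|y-y'|\leq C$, and we take $\mu'=y'+se$.
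\end{proof}

Next we write $P_2$ as a mean value. Let $S_{ij}=H_iH_ju(x_o)$ and $B_{ij}=(S_{ij}-S_{ji})/2$. Fix a word $w$, discard its positions of weight zero, and let $I$ be the set of letters that occur. For $i\in I$ and positions $p,q$ put
$$\mu_i=\sum_{p:\,i_p=i}\lambda_p,\qquad A(p,q)=B_{i_pi_q}\sgn(q-p).$$
The function $A$ is symmetric, and it vanishes when $i_p=i_q$. By the definition of $P_2$,
\begin{equation}\label{eqp2}
P_2(w)=\frac12\sum_{i,j}S_{ij}\mu_i\mu_j+\frac12\sum_{p,q}A(p,q)\lambda_p\lambda_q.
\end{equation}
A \emph{selection} $\xi=(\xi_i)_{i\in I}$ chooses one position $\xi_i$ for each letter $i$. Define
$$Q_\xi(\mu)=\frac12\sum_{i,j}\big(S_{ij}+A(\xi_i,\xi_j)\big)\mu_i\mu_j.$$
This is the value of $P_2$ on the word with distinct letters obtained by moving all the weight of each letter $i$ to the position $\xi_i$. Now choose the $\xi_i$ at random and independently, with $\xi_i=p$ having probability $\lambda_p/\mu_i$ when $i_p=i$. Then (\ref{eqp2}) becomes
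\begin{equation}\label{eqmean}
P_2(w)=\mathbb E\,Q_\xi(\mu).
\end{equation}

\begin{prop}\label{properror}
Suppose that $P_2\geq0$ on all words in a given finite alphabet. There is a constant $C$, depending only on the matrix $S$, with the following property. For every word $w$ in that alphabet there is a word $w'$ with the same sequence of letters such that
$$P_2(w')=0,\qquad\|w-w'\|\leq C\,P_2(w)^{1/2}.$$
\end{prop}
\begin{proof}
Let $\eps=P_2(w)^{1/2}$. We may assume $\eps>0$. By hypothesis every form $Q_\xi$ is nonnegative on $\R^I_+$.

\emph{Step 1: expansion around a selection.} Fix $\xi$ and write $\bar p=\xi_{i_p}$. Define linear forms $L_p$ and numbers $b(p,q)$ by
\begin{gather*}
L_p(\mu)=\sum_{j\in I}\big(A(p,\xi_j)-A(\bar p,\xi_j)\big)\mu_j,\\
b(p,q)=A(p,q)-A(p,\bar q)-A(\bar p,q)+A(\bar p,\bar q).
\end{gather*}
The function $b$ is symmetric. It vanishes if $i_p=i_q$ or if $p=\bar p$. Let $w'$ be any word with the same sequence of letters, with weights $\lambda'$ and totals $\mu'$. Substituting in (\ref{eqp2}) gives
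\begin{equation}\label{eqanchor}
P_2(w')=Q_\xi(\mu')+\sum_p\lambda'_pL_p(\mu')+\frac12\sum_{p,q}b(p,q)\lambda'_p\lambda'_q.
\end{equation}

\emph{Step 2: choice of the selection.} Let $\xi^p$ be $\xi$ with $\bar p$ replaced by $p$. For $i_p\neq i_q$, let $\xi^{pq}$ be the result of both replacements. Applying (\ref{eqanchor}) to weights concentrated on these selections, we find
$$\mu_{i_p}L_p(\mu)=Q_{\xi^p}-Q_\xi,\qquad\mu_{i_p}\mu_{i_q}b(p,q)=Q_{\xi^{pq}}-Q_{\xi^p}-Q_{\xi^q}+Q_\xi,$$
where all forms are evaluated at $\mu$. The forms $Q$ are nonnegative, so each left hand side is bounded in modulus by the sum of the forms on the right.

Let $\xi$ be random, and draw $p$ and $q$ independently, with the laws of $\xi_i$ and $\xi_j$ for two fixed letters $i\neq j$. Then $\xi^p$, $\xi^q$ and $\xi^{pq}$ have the same law as $\xi$. By (\ref{eqmean}),
$$\mathbb E\sum_{i_p=i}\lambda_p|L_p(\mu)|\leq2\eps^2,\qquad\mathbb E\sum_{i_p=i,\ i_q=j}\lambda_p\lambda_q|b(p,q)|\leq4\eps^2.$$
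We can therefore fix a selection $\xi$ such that
\begin{equation}\label{eqgood}
Q_\xi(\mu)+\sum_p\lambda_p|L_p(\mu)|+\sum_{p,q}\lambda_p\lambda_q|b(p,q)|\leq7m^2\eps^2.
\end{equation}

\emph{Step 3: deletion of positions.} First delete all positions with $|L_p(\mu)|>\eps$. By (\ref{eqgood}) their total weight is at most $C\eps$.

Next define the \emph{type} of a position $p$ as its letter together with the signs $\sgn(\xi_j-p)$, $j\in I$. There are at most $m3^m$ types. For $p<q$, the number $b(p,q)$ depends only on the types of $p$ and $q$. It is an integer multiple of $B_{i_pi_q}$, so its nonzero values are bounded away from zero in terms of $S$.

Let $(U,V)$ be an ordered pair of types, viewed as sets of positions, such that $b(p,q)\neq0$ for $p\in U$, $q\in V$, $p<q$. By (\ref{eqgood}),
\begin{equation}\label{eqpairs}
\sum_{p\in U,\ q\in V,\ p<q}\lambda_p\lambda_q\leq C\eps^2.
\end{equation}
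Let $p_*$ be the first position such that $U\cap[1,p_*]$ has weight larger than $\eps$, with $p_*=\ell+1$ if there is none. Delete $U\cap[1,p_*)$, whose weight is at most $\eps$. Delete also $V\cap(p_*,\ell]$, whose weight is at most $C\eps$ by (\ref{eqpairs}). No pair $p<q$ in $U\times V$ survives.

After doing this for all such $(U,V)$, we have deleted a total weight of at most $C\eps$. All surviving positions satisfy
$$|L_p(\mu)|\leq\eps,\qquad b(p,q)=0.$$

\emph{Step 4: correction of the totals.} Let $\Lambda$ be the set of distinct forms $L_p$ with $p$ surviving, and let $I_0$ be the set of letters with no surviving position. Consider the quadratic form
$$g(y)=Q_\xi(y)+\sum_{L\in\Lambda}L(y)^2+\sum_{i\in I_0}y_i^2.$$
It is nonnegative on $\R^I_+$. It belongs to a finite list determined by $S$, because $Q_\xi$ depends only on the order of the $\xi_i$, and $L_p$ only on that order and on the type of $p$. By (\ref{eqgood}) and Step 3, $g(\mu)\leq C\eps^2$. Lemma \ref{lemcopos} gives $\mu'\geq0$ with $g(\mu')=0$ and $|\mu-\mu'|\leq C\eps$.

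Give weight zero to the deleted positions. For each $i\notin I_0$, multiply the surviving weights of the letter $i$ by a common factor so that their sum becomes $\mu_i'$. Since $\mu'_i=0$ for $i\in I_0$, the resulting word $w'$ has totals $\mu'$, and $\|w-w'\|\leq C\eps$. All three terms on the right hand side of (\ref{eqanchor}) vanish, so $P_2(w')=0$.
\end{proof}

\end{document}
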